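\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{mdframed}
\usepackage{fullpage,palatino}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\mean}{\bm{\mu}}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Var}{Var}

\title{Distributed Gaussian Mean Testing with One Shared Direction:\\
a short proof, and fewer coins}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Canonne and Nimitt recently showed how communication-constrained users can test
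whether a $d$-dimensional spherical Gaussian has mean zero or mean of norm at
least $\eps$, when they share only $s$ random bits and may differ in their
numbers of samples and their message lengths. We give a short, self-contained
proof of their theorems. The shared bits select one unit vector from a fixed
list, and the users report the signs of blocks of their data along that vector.
The list exists by a union bound over the vertices of a polytope. No Hadamard
transform, limited independence, fourth moment or probability amplification is
needed. The bounds also improve: with one sample and $\ell$ bits each,
$O\big(\frac{d}{\ell\eps^2}\sqrt{\max(d/2^s,\ell)}\big)$ users suffice, where the
original argument has $2^{\lfloor s/28\rfloor}$ in place of $2^s$.
\end{abstract}

\section{Introduction}

Suppose you run an array of radio receivers scattered across a desert, all
listening for the same faint source. Each receiver records far more than its
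uplink can carry. Some have been listening longer than others, and some have
better links. Since most of the data must be thrown away, you would like all
receivers to keep the \emph{same} random part of it, so that their evidence adds
up. Yet all you can broadcast to them is a few bits. You could try to stretch
those bits into a pseudorandom transformation of the data. Or you could install
the same short catalogue of directions in every receiver, and broadcast a page
number.
\begin{mdframed}\itshape
Is there a short catalogue in which, whatever the signal may be, almost every
page is good enough to detect it?
\end{mdframed}
There is, and it leads to a simple proof of the results of Canonne and
Nimitt~\cite{CN26}.

\paragraph{Problem Statement.} We work in the model of~\cite{CN26}. Fix
$\eps\in(0,1]$. Each user $k\in[n]$ holds $m_k\ge1$ samples from the Gaussian
$\G(\mean,\mathbb{I}_d)$, where $\mean\in\R^d$ is unknown and all samples are
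independent. User $k$ sends a referee one message of at most $\ell_k\ge1$ bits,
computed from these samples, from private randomness, and from $s\ge0$ uniform
bits common to all users. The referee has to decide between
\[
\mathcal{H}_0:\ \mean=\bm{0}\quad(\textsf{accept})
\qquad\text{and}\qquad
\mathcal{H}_1:\ \|\mean\|_2\ge\eps\quad(\textsf{reject}).
\]
Everyone knows $d,\eps,s$, the $m_k$ and the $\ell_k$. A protocol
\emph{succeeds} if it errs with probability at most $1/10$ for every $\mean$ in
either hypothesis.

\paragraph{Our results.} The first theorem is \cite[Theorem~1.1]{CN26}, with
$2^s$ in place of the factor $2^{\Theta(s)}$ stated there.

\begin{theorem}[Limited randomness]\label{thm:coins}
There is an absolute constant $C$ such that, for all $\ell\in[d]$ and $s\ge0$, a
successful protocol exists for $n$ users with one sample and $\ell$ bits each
whenever
\[
n\ \ge\ C\cdot\frac{d}{\ell\eps^2}\sqrt{\max\Big(\frac{d}{2^s},\ell\Big)}.
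\]
\end{theorem}

Thus $\lceil\log_2(d/\ell)\rceil$ shared bits already give the public-coin rate
$O(d/(\sqrt{\ell}\eps^2))$. After sorting the users, the same protocol handles
unequal resources.

\begin{theorem}[Heterogeneous samples and communication]\label{thm:general}
Let $s\ge0$, and let $L$ be a real number with $d/2^s\le L\le d$. Suppose that
$\ell_k\le L$ and $m_k\le d/(L\eps^2)$ for all $k$. With the same constant $C$, a
successful protocol exists whenever
\[
\sum_{k=1}^n\ell_km_k\ \ge\ C\cdot\frac{d\sqrt{L}}{\eps^2}.
\]
\end{theorem}

In words, below the two caps a user contributes its number of bits times its
number of samples, however unevenly these are spread among the users. This
condition implies the remaining Theorems~1.2, 1.3 and~1.4 of~\cite{CN26}, as we
check in Section~\ref{sec:together}.

The simplification comes mainly from the way the shared bits are used. The proof
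in~\cite{CN26} turns them into $4$-wise independent signs, by a finite-field
construction, and composes these with a Hadamard matrix. A fourth-moment
computation and the Paley--Zygmund inequality show that the signal survives with
probability $8/25$, and the protocol is then run seven times. We replace all of
these steps by a list of directions, one draw from which preserves the signal
with probability $15/16$. A second fourth-moment computation in~\cite{CN26}, for
the referee's statistic, disappears because our referee multiplies independent
sums. The only probabilistic inequalities left are the union bound and those of
Markov and Chebyshev.

There are two costs. The list is obtained by the probabilistic method, whereas
the transform of~\cite{CN26} is given by a formula, and our constant $C$ is
large. Neither affects the theorems, which there as here assert the existence of
a protocol up to absolute constants.

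\paragraph{Related work.} For identical users, Acharya, Canonne and
Tyagi~\cite{ACT20a} obtained the rates
\[
O\Big(\frac{d^{3/2}}{\ell\eps^2}\Big)\quad(s=0),
\qquad
O\Big(\frac{d}{\sqrt{\ell}\eps^2}\Big)\quad(s=\infty);
\]
for lower bounds, see Szab\'o, Vuursteen and van Zanten~\cite{SVZ23}. The closest
work to ours is~\cite{CN26}, which interpolates between these rates and treats
heterogeneous users. We keep its outline: reduce the dimension, sum each user's
samples, and send signs of coordinates in cyclic order. Sending signs goes back
to~\cite{ACT20a}, and having several users assemble one sample to~\cite{ACT20b}.

On the randomness side, letting a short seed index a fixed random list is the
idea behind Newman's theorem~\cite{New91}. The tradeoff between shared bits and
users for discrete distributions was found in~\cite{ACHST20}, and fixed lists of
random unitaries appear in distributed quantum testing~\cite{CDSW26}.

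On the geometric side, the existence of our list is a known fact. It is a form of
Kashin's theorem~\cite{Kas77}; see Mendelson~\cite{Men13} for statements of this
kind under small-ball assumptions, and~\cite{CKO20} for a use of Kashin's
representation in distributed mean estimation. The proof we give is the union
bound over facets used by Alonso-Guti\'errez~\cite[Lemma~3.1]{Alo07}, written for
the polar polytope and applied to all sublists of a given size. Finally, the
inner product of two independent empirical means is a standard statistic; see,
for example, \cite[Section~4]{CCKLW21}. Our contribution is to show that these
tools give a shorter route to the theorems of~\cite{CN26}, and stronger bounds.
No result from the works above is assumed in the proofs.

\section{Preliminaries}

\paragraph{Notation.} We write $[n]=\{1,\dots,n\}$, and logarithms are in base
$2$. For a standard normal variable $g$, let
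\[
\psi(x):=\E[\sign(x+g)].
\]
The function $\psi$ is odd and increasing. On $[0,\infty)$ it equals
$\Pr[|g|\le x]$, which is concave, and $\psi(1)>1/2$. Hence
\begin{equation}\label{eq:psi}
\psi(x)\ge x/2\qquad\text{for }0\le x\le1.
\end{equation}

\paragraph{Padding.} Users may lengthen their samples by appending private
standard normal coordinates. This appends zeros to $\mean$ and leaves
$\|\mean\|_2$ unchanged.

\paragraph{Testing from a table of signs.} The referee will receive a table of
signs, with two columns for each coordinate of an unknown vector $\bm\nu$. The
row weights $w_q$ below are all equal to $1$ in the proof of
Theorem~\ref{thm:coins}.

\begin{lemma}[The referee's test]\label{lem:test}
Let $\rho>0$ and $w_1,\dots,w_Q\in(0,\rho^{-2}]$, with
$W:=\sum_qw_q\ge1600\sqrt{D}/\rho^2$. Let $\bm\nu\in\R^D$, and let $(Y_{q,j})$ be
a $Q\times2D$ table of independent signs with
$\E[Y_{q,i}]=\E[Y_{q,D+i}]=\psi(\sqrt{w_q}\,\nu_i)$ for $i\in[D]$. Put
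\[
S_j:=\frac{1}{\sqrt W}\sum_{q=1}^Q\sqrt{w_q}\,Y_{q,j},
\qquad
T:=\sum_{i=1}^DS_iS_{D+i}.
\]
Rejecting exactly when $T\ge6\sqrt D$ distinguishes $\bm\nu=\bm0$ from
$\|\bm\nu\|_2\ge\rho$ with error at most $1/36$.
\end{lemma}

\begin{proof}
The $S_j$ are independent, each of variance at most $1$. Let $a_i$ be the common
mean of $S_i$ and $S_{D+i}$, and let $A:=\sum_ia_i^2$. Then
\[
\E[T]=A,\qquad \Var(T)\le\sum_{i=1}^D\big((1+a_i^2)^2-a_i^4\big)=D+2A.
\]

\emph{Case 1: $\bm\nu=\bm0$.} Here $A=0$, and Chebyshev's inequality gives
$\Pr[T\ge6\sqrt D]\le1/36$.

\emph{Case 2: $\|\bm\nu\|_2\ge\rho$.} Put $\rho_i:=\rho|\nu_i|/\|\bm\nu\|_2$, so
that $\rho_i\le|\nu_i|$ and $\sqrt{w_q}\,\rho_i\le1$. Since $\psi$ is odd and
increasing, \eqref{eq:psi} gives
\[
|a_i|\ \ge\ \frac1{\sqrt W}\sum_q\sqrt{w_q}\,\psi(\sqrt{w_q}\,\rho_i)
\ \ge\ \frac{\sqrt W\rho_i}{2}.
\]
So $A\ge W\rho^2/4\ge400\sqrt D$, and by Chebyshev's inequality
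\[
\Pr[T<6\sqrt D]\le\Pr\big[|T-A|\ge A/2\big]\le\frac{4(D+2A)}{A^2}
\le\frac{4}{400^2}+\frac{8}{400}<\frac1{36}.\qedhere
\]
\end{proof}

\section{Spread Lists of Directions}\label{sec:lists}

A uniformly random direction in $\R^b$ typically sees about a $1/\sqrt b$
fraction of the length of a given vector. We want $O(b)$ fixed directions that
behave in this way for all vectors simultaneously. Throughout, $c:=2^{-17}$.

\begin{definition}[Spread list]
A unit vector $\bm v\in\R^b$ \emph{misses} $\bm x\in\R^b$ if
$|\ip{\bm v}{\bm x}|<c\|\bm x\|_2/\sqrt b$. A list of $64b$ unit vectors in
$\R^b$ is \emph{spread} if every $\bm x\in\R^b$ is missed by fewer than $2b$ of
its entries.
\end{definition}

There are infinitely many $\bm x$ to worry about, but convexity lets us look only
at vertices of polytopes. A vertex is determined by $b$ entries of the list, so
it is independent of the others.

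\begin{lemma}[Existence]\label{lem:spread}
For every $b\ge1$, there is a spread list in $\R^b$.
\end{lemma}

\begin{proof}
First, if $\bm v$ is uniform on the unit sphere and $\bm y$ is fixed, then
\begin{equation}\label{eq:slab}
\|\bm y\|_2\ge\sqrt b/c\quad\Longrightarrow\quad
\Pr\big[|\ip{\bm v}{\bm y}|\le1\big]\le c.
\end{equation}
Indeed, rotate $\bm y$ onto the first axis and write $\bm v=\bm g/\|\bm g\|_2$,
where $\bm g=(g_1,\bm g')$ is standard Gaussian. The event forces
$bg_1^2\le c^2\|\bm g\|_2^2$, that is, $|g_1|\le c\|\bm g'\|_2/\sqrt{b-c^2}$.
Now~\eqref{eq:slab} follows from $\Pr[|g_1|\le t]\le t$ and
$\E\|\bm g'\|_2\le\sqrt{b-1}$.

Draw $\bm v_1,\dots,\bm v_{64b}$ independently and uniformly from the sphere.
Almost surely, any $b$ of them are linearly independent. Suppose that the entries
indexed by a set $J$ of size $2b$ all miss some $\bm x$. Then $\bm x\ne\bm0$, and
we may scale it to have norm $\sqrt b/c$. It then lies in the bounded polytope
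\[
\{\bm y\in\R^b:\ |\ip{\bm v_j}{\bm y}|\le1\text{ for all }j\in J\}.
\]
As the norm is convex, this polytope has a vertex $\bm y$ with
$\|\bm y\|_2\ge\sqrt b/c$. At least $b$ constraints are tight at a vertex. So $J$
splits into two sets $I,I'$ of size $b$ such that, for some
$\bm\sigma\in\{\pm1\}^I$,
\[
\ip{\bm v_j}{\bm y}=\sigma_j\ \ (j\in I),\qquad
\|\bm y\|_2\ge\sqrt b/c,\qquad
|\ip{\bm v_j}{\bm y}|\le1\ \ (j\in I').
\]
For a fixed triple $(I,I',\bm\sigma)$, the equations determine $\bm y$ from
$(\bm v_j)_{j\in I}$ alone. Conditioning on these vectors and
applying~\eqref{eq:slab} to each $j\in I'$, we see that the displayed event has
probability at most $c^b$. By a union bound over the triples, the list fails to
be spread with probability at most
\[
\binom{64b}{b}^2\,2^b\,c^b\ \le\ \big(2c\,(64e)^2\big)^b\ <\ 2^{-b}.\qedhere
\]
\end{proof}

To compress a long vector, we cut it into blocks of length $b$ and project every
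block on the same entry of the list.

\begin{lemma}[Compression]\label{lem:compress}
Let $\max(d/2^s,1)\le L\le d$. There are positive integers $b,D$ with $bD\ge d$
and $L\le D\le256L$, and a random unit vector $\bm v\in\R^b$ generated from at
most $s$ uniform bits, such that for all $\mean_1,\dots,\mean_D\in\R^b$,
\[
\Pr\Big[\sum_{i=1}^D\ip{\bm v}{\mean_i}^2\ \ge\ \frac{c^2L}{2d}
\sum_{i=1}^D\|\mean_i\|_2^2\Big]\ \ge\ \frac{15}{16}.
\]
\end{lemma}

\begin{proof}
Let $b$ be the largest power of two not exceeding $\max(1,d/(64L))$, and let
$D:=\lceil d/b\rceil$. Then $L\le d/b\le128L$, and so $L\le D\le256L$. If $b=1$,
the constant $\bm v=1$ will do. Otherwise, let $\bm v$ be a uniform entry of a
fixed spread list, which takes $\log(64b)\le\log(d/L)\le s$ bits.

Each block $\mean_i$ is missed with probability at most $1/32$. By Markov's
inequality, with probability at least $15/16$ the missed blocks carry at most
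half of $\sum_i\|\mean_i\|_2^2$. Every other block satisfies
$\ip{\bm v}{\mean_i}^2\ge c^2\|\mean_i\|_2^2/b\ge(c^2L/d)\|\mean_i\|_2^2$.
\end{proof}

\begin{remark}[Randomness and computation]
The list depends only on $b$ and serves every $\mean$. It is part of the
description of the protocol and consumes no shared randomness. By the proof of
Lemma~\ref{lem:spread}, a list sampled once at design time is spread with
probability at least $1-2^{-b}$. Given the list, compressing a sample takes
$O(d)$ arithmetic operations.
\end{remark}

\section{Limited randomness}\label{sec:coins}

It remains to have the users fill in the table of Lemma~\ref{lem:test}. Set
$C_0:=51200/c^2$ and $C:=512(C_0+1)$.

\begin{theorem}[Theorem~\ref{thm:coins}, restated]
Let $\ell\in[d]$, $s\ge0$ and $L:=\max(d/2^s,\ell)$. If
$n\ell\ge Cd\sqrt L/\eps^2$, there is a successful protocol for $n$ users with
one sample and $\ell$ bits each.
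\end{theorem}

\begin{proof}
Take $b,D,\bm v$ from Lemma~\ref{lem:compress}, with $\bm v$ drawn from the
shared bits. Pad the samples to dimension $bD$ and cut them into $D$ blocks of
length $b$. Write $\mean_1,\dots,\mean_D$ for the blocks of the mean, and put
\[
\nu_i:=\ip{\bm v}{\mean_i},\qquad \rho^2:=\frac{c^2L\eps^2}{2d}\le1.
\]
Under $\mathcal H_0$ we have $\bm\nu=\bm0$. Under $\mathcal H_1$ we have
$\|\bm\nu\|_2\ge\rho$ with probability at least $15/16$. The protocol is as
follows.

\begin{mdframed}
\textbf{Layout.} In a table with $2D$ columns, columns $i$ and $D+i$ are attached
to block $i$. Going through the cells row by row, give the first $\ell$ to user
$1$, the next $\ell$ to user $2$, and so on. Keep only the complete rows.

\smallskip\noindent
\textbf{Users.} For each cell it owns, a user sends $\sign\ip{\bm v}{\bm X_i}$,
where $\bm X_i$ is the block of its sample attached to that cell's column.

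\smallskip\noindent
\textbf{Referee.} Apply the test of Lemma~\ref{lem:test}, with all $w_q=1$.
\end{mdframed}

Condition on $\bm v$. A user owns at most $L\le D$ consecutive cells, so it uses
no block twice. The signs in the table are therefore independent. Since $\bm v$
is a unit vector, $\ip{\bm v}{\bm X_i}\sim\G(\nu_i,1)$, and its sign has mean
$\psi(\nu_i)$. As $\sqrt D\le16\sqrt L$, the hypothesis
$W\ge1600\sqrt D/\rho^2$ of Lemma~\ref{lem:test} holds as soon as
\begin{equation}\label{eq:need}
W\ \ge\ C_0\cdot\frac{d}{\sqrt L\,\eps^2}.
\end{equation}
Here $W$ is the number of complete rows, and
\[
W=\Big\lfloor\frac{n\ell}{2D}\Big\rfloor\ \ge\ \frac{n\ell}{512L}-1
\ \ge\ (C_0+1)\frac{d}{\sqrt L\,\eps^2}-1,
\]
which gives~\eqref{eq:need} because $d/(\sqrt L\eps^2)\ge1$. The total error is
at most $1/16+1/36<1/10$.
\end{proof}

\section{Heterogeneous samples and communication}

Unequal message lengths only change how many cells each user owns. For unequal
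sample sizes, we sort the users and let each row work with the smallest sample
size that occurs in it. Thanks to the sorting, this wastes at most one row's
worth of resources.

\begin{theorem}[Theorem~\ref{thm:general}, restated]
Let $d/2^s\le L\le d$, with $\ell_k\le L$ and $m_k\le M:=d/(L\eps^2)$ for all
$k$. If $\sum_k\ell_km_k\ge Cd\sqrt L/\eps^2$, there is a successful protocol.
\end{theorem}

\begin{proof}
Define $b,D,\bm v,\bm\nu,\rho$ from $L$ as in Section~\ref{sec:coins}. Number the
users so that $m_1\ge\dots\ge m_n$, and lay out the table as before, giving user
$k$ the next $\ell_k$ cells. For each complete row $q$, let $w_q$ be the least
$m_k$ among the owners of its cells. To fill a cell of row $q$ attached to block
$i$, its owner adds up the $i$th blocks of its first $w_q$ samples and sends the
sign of the inner product of this sum with $\bm v$.

Given $\bm v$, that inner product has law $\G(w_q\nu_i,w_q)$, so its sign has
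mean $\psi(\sqrt{w_q}\,\nu_i)$. Again no user uses a block index twice, so the
signs are independent. Also $w_q\rho^2\le M\rho^2=c^2/2\le1$. Only
\eqref{eq:need} remains to be checked, now for $W=\sum_qw_q$.

Label every cell of user $k$ with $m_k$, including the cells of a final
incomplete row. The labels in the first row are at most $M$, and those in row
$q+1$ are at most $w_q$. Adding up all labels gives
$\sum_k\ell_km_k\le2D(M+W)$. Hence
\[
W\ \ge\ \frac{\sum_k\ell_km_k}{512L}-M
\ \ge\ (C_0+1)\frac{d}{\sqrt L\,\eps^2}-\frac{d}{L\eps^2}
\ \ge\ C_0\cdot\frac{d}{\sqrt L\,\eps^2}.
\]
The referee applies Lemma~\ref{lem:test} with the weights $w_q$, and the error is
again at most $1/16+1/36$.
\end{proof}

\section{Putting it all together: the theorems of Canonne and Nimitt}
\label{sec:together}

Theorem~\ref{thm:coins} contains \cite[Theorem~1.1]{CN26}. Parts (a), (b) and (c)
below are Theorems~1.2, 1.3 and~1.4 of that paper. The constant in their
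requirement $s=\Omega(\log(\cdot))$ becomes $1$, and their exponent $\Theta(s)$
may be any $s'\in[0,s]$.

\begin{corollary}
Fix $r\ge1$, let $C':=2r^2C$, and let $\bm\ell=(\ell_1,\dots,\ell_n)$ satisfy
$\|\bm\ell\|_\infty\le rd$.\footnote{This bound is stated in Theorem~1.2
of~\cite{CN26} and is implicit in Theorems~1.3 and~1.4, whose proofs retain at
least $\|\bm\ell\|_\infty$ of the $d$ coordinates. It cannot simply be dropped:
with arbitrarily long messages, the conditions in (b) and (c) could be met with a
bounded total number of samples, however small $\eps$ is.}
A successful protocol exists in each of the following situations.
\begin{enumerate}
\item[(a)] All $\ell_k$ equal $\ell$, $s\ge\log(d/\ell)$, all $m_k$ lie in
$[r,r\eps^{-2}]$, and
\[
\frac1n\sum_{k\ne k'}\sqrt{m_km_{k'}}\ \ge\ C'\cdot\frac{d}{\sqrt\ell\,\eps^2}.
\]
\item[(b)] All $m_k$ equal $1$, $s\ge\log(d/\|\bm\ell\|_\infty)$, and
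$\|\bm\ell\|_1/\sqrt{\|\bm\ell\|_\infty}\ge C'd/\eps^2$.
\item[(c)] With $\Lambda:=\max(d/2^{s'},\|\bm\ell\|_\infty)$ for some
$s'\in[0,s]$, the users can be partitioned into $P_1,\dots,P_K$ so that
$\sum_{k\in P_j}\ell_k\ge r\Lambda$ and
$u_j:=\min_{k\in P_j}m_k\in[r,r\eps^{-2}]$ for every $j$, and
\[
\frac1K\sum_{j\ne j'}\sqrt{u_ju_{j'}}\ \ge\ C'\cdot\frac{d}{\sqrt\Lambda\,\eps^2}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
In (a) and (b), put $\Lambda:=\|\bm\ell\|_\infty$. In (c), let every user in
$P_j$ keep only $u_j$ samples. By Cauchy--Schwarz, the left-hand sides in (a) and
(c) are at most $\sum_km_k$ and $\sum_ju_j$, respectively. So in all three cases
\[
\Lambda\ge\max\Big(\frac d{2^s},\|\bm\ell\|_\infty\Big),\qquad
m_k\le\frac r{\eps^2},\qquad
\sum_k\ell_km_k\ge C'\cdot\frac{d\sqrt\Lambda}{\eps^2}.
\]
Now let each user use at most $d$ bits and at most $\lfloor\eps^{-2}\rfloor$
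samples. This reduces the sum by a factor of at most $2r^2$, and
Theorem~\ref{thm:general} applies with $L=\min(\Lambda,d)$.
\end{proof}

\end{document}
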